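# The Magic Angle of the Modality Gap: Contact Geometry, Uninformative Captions, and a First-Order Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Zhang, Liu and Shi (2026) describe symmetric InfoNCE through two alignment potentials and two log-density barriers. With the potentials held fixed, the barriers push the modalities apart. We ask where the two forces balance when the potentials move as well. For any pair law with maximal correlation below one, the potentials and barriers flatten to a common level at low temperature, so positive pairs meet at a single contact angle. We compute this angle when a fraction $\varepsilon$ of the captions is uninformative, for unrestricted encoders into $\mathbb S^n$ and every $n\ge2$. There is a sharp threshold $\varepsilon_c\asymp\tau^{1-1/n}$ with an explicit constant. Below it, the modality gap vanishes as $\tau\to0$. Above it, every global minimizer spreads images and informative captions uniformly over two parallel spheres, and matched pairs meet at the magic angle $\arccos(1/\sqrt3)\approx54.7^\circ$. The centroid gap jumps from $0$ to $(1+\sqrt3)/3\approx0.911$. This value depends neither on $\varepsilon$, nor on the dimension, nor on the law of the informative pairs.

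## 1 Introduction

CLIP-style models match images to captions while keeping the two populations in different regions of the sphere (Liang et al., 2022). Cai et al. (2026) propose a population-level mechanism for this modality gap. Each modality feels an attractive *alignment potential* and a repulsive *barrier*, which is the log-density of the other modality. They argue that a gap can persist when the two conditional laws of the data differ.

Their variational analysis freezes the potentials and moves one marginal at a time. But the potentials and barriers come from the same law of encoded pairs, so moving a marginal changes both. This leaves a quantitative question open: at a global minimizer, at what distance do the potentials and barriers balance, and how does that distance depend on the heterogeneity of the data?

We answer it for the simplest tunable heterogeneity. Every image is informative, but with probability $\varepsilon$ its caption is replaced by one that says nothing about it, such as an empty string or a file name. One might expect the gap to grow gradually with $\varepsilon$. Instead it takes only two limiting values. The rate $\varepsilon$ decides whether there is a gap, and spherical geometry alone decides its size.

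The reason can be stated briefly. An uninformative caption $b$ must be equally similar to all images, so the images lie at a common angle $\theta$ from $b$. Each image must be as similar to $b$ as to its own caption, which puts that caption at angle $2\theta$ from $b$. The number of pairs that can then be told apart is proportional to $(\sin\theta\sin2\theta)^{(n-1)/2}$. This is largest at $\cos\theta=1/\sqrt3$. The work lies in proving that no other configuration does better, at any scale and with no regularity assumed, to within $o(1)$ in an energy that diverges.

**Contributions.** We prove: (i) a contact law for low-temperature minimizers under general pair laws; (ii) an exact decomposition of the energy in the presence of uninformative captions; (iii) the minimum energy up to $o(1)$, together with the sharp threshold at which a gap opens; (iv) convergence of all global minimizers above the threshold to one explicit configuration, up to rotation.

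## 2 Problem Setup

**Encoded laws and energy.** Fix $n\ge2$, and let $\mathcal Z=\mathbb S^n\subset\mathbb R^{n+1}$ and $k=n-1$. Measurable encoders $f,g$ send a positive pair $(x,y)$ to $\xi=(z,w)=(f(x),g(y))\in\mathcal Z^2$. For a law $P$ on $\mathcal Z^2$ and a temperature $\tau>0$, define the *barriers*

$$
A(v)=\tau\log \mathbb E_P\, e^{\langle v,w\rangle/\tau},\qquad
B(v)=\tau\log \mathbb E_P\, e^{\langle z,v\rangle/\tau}\qquad(v\in\mathcal Z),
$$

and the *energy*

$$
\mathcal J(P)=\frac1{2\tau}\,\mathbb E_P\big[A(z)+B(w)-2\langle z,w\rangle\big].
$$

This is the limit, as the number $N$ of negatives grows, of the symmetric InfoNCE loss minus $\log N$. It equals the energy $\mathcal J^{\rm Sym}_\tau$ of Cai et al. up to a term independent of the encoders. Constant encoders have energy $0$.

**Potentials and divergence.** The alignment potentials are $U_{1\to2}(z)=-\mathbb E[\langle z,w\rangle\mid z]$ and $U_{2\to1}(w)=-\mathbb E[\langle z,w\rangle\mid w]$. The kernel-smoothed counterpart of the symmetric KL divergence between the marginals is

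$$
D_\tau=\frac1{2\tau}\,\mathbb E_P\big[B(z)-A(z)+A(w)-B(w)\big].
$$

**Data with uninformative captions.** We start from a law of *clean* pairs.

**Assumption 2.1 (Shared content).** There are measurable maps $s_1,s_2$ such that a clean pair satisfies $s_1(x)=s_2(y)$ almost surely, and this common value is uniform on $[0,1]$.

**Remark 2.1.** The assumption holds, for example, when the caption is a function of the image and has an atomless law on a standard Borel space. It implies that every law on $\mathcal Z^2$ is the encoded clean law of some pair of encoders.

**Definition 2.1 (Uninformative captions).** Let $\varepsilon\in[0,\frac12]$. Draw a clean pair. Independently, with probability $\varepsilon$, replace its caption by an independent draw from an arbitrary law on a set disjoint from the clean captions.

## 3 General Pair Laws: Flat Potentials and Contact Geometry

The maximal correlation of a pair law is the supremum of $\operatorname{Corr}(\phi(x),\psi(y))$ over nonconstant square-integrable $\phi,\psi$. For Definition 2.1 it is at most $\sqrt{1-\varepsilon}$. Proofs for this section and the next are in Appendix B.

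**Proposition 3.1 (Contact law).** *Fix any pair law with maximal correlation below one. Let $\tau\to0$, and let $P_\tau$ be encoded laws with $\mathcal J(P_\tau)\le2$ that converge weakly to $P$. Put $c=\mathbb E_P\langle z,w\rangle$.*

1. *Each of $\langle z,w\rangle$, $A(z)$, $B(w)$, $-U_{1\to2}(z)$ and $-U_{2\to1}(w)$ tends to $c$ in $L^1(P_\tau)$.*
2. *If $c=1$, then $P$ is a point mass. Otherwise the supports of its marginals are at geodesic distance $\arccos c$, and almost every positive pair realizes this distance.*
3. $\tau D_\tau\to1-c$.

**Remark 3.1 (Density floors).** The low-temperature theorems of Cai et al. concern fixed encoders whose densities are bounded below. For the pair laws above, no such bound holds uniformly along minimizers.

> **Takeaway 1 (Contact geometry).** However different the two conditional laws are, the two potentials become the same constant. The divergence cancels the alignment cost $(1-c)/\tau$ to leading order, whatever $c$ is. Lower-order terms must therefore select the gap.

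## 4 Uninformative Captions: The Magic Angle and a First-Order Transition

From now on the data follow Assumption 2.1 and Definition 2.1. The symbols $P,A,B$ refer to the *clean* pairs.

### 4.1 Exact Energy Decomposition

**Proposition 4.1 (Decomposition).** *If all uninformative captions are encoded at one point $b$, the energy is*

$$
\mathcal J_\varepsilon(P,b)=(1-\varepsilon)\mathcal J(P)+\mathcal R,
$$

$$
\mathcal R=\frac12\,\mathbb E_P\, h\Big(\frac{A(z)-\langle z,b\rangle}{\tau}\Big)+\frac{\varepsilon}{2\tau}\,\mathbb E_P\big[B(b)-\langle z,b\rangle\big],
$$

*where $h(t)=\log((1-\varepsilon)e^t+\varepsilon)-(1-\varepsilon)t$. Both terms of $\mathcal R$ are nonnegative, and*

$$
\varepsilon(|t|-2)\le h(t)\le\varepsilon t_++t_- . \tag{1}
$$

*If the uninformative captions have encoded law $\nu$, the energy is at least $\int\mathcal J_\varepsilon(P,b)\,\nu(db)$.*

The minimum over encoders is therefore $\mathcal J^*=\min_{P,b}\mathcal J_\varepsilon(P,b)$, which is attained by weak compactness. The two terms of $\mathcal R$ enforce the two constraints described in the introduction.

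### 4.2 Ground States and the Sharp Threshold

Let $|\mathbb S^k|$ be the area of the unit $k$-sphere. Define

$$
\Omega_n=\sup_{x\ge0}\,e^{x/4}\,\mathbb P(\chi^2_n\ge x),\qquad
W_{\rm cone}=\Omega_n\,\varepsilon^{-n/2},\qquad
W_{\rm gap}=|\mathbb S^k|\Big(\frac{2}{3\sqrt3\,\pi\tau}\Big)^{k/2}.
$$

The last two quantities are equal when $\varepsilon$ equals

$$
\varepsilon_c=\Big(\frac{\Omega_n}{|\mathbb S^{n-1}|}\Big)^{2/n}\Big(\frac{3\sqrt3\,\pi\tau}{2}\Big)^{1-1/n}.
$$

On $\mathbb S^2$, for example, $\Omega_2=1$ and $\varepsilon_c\approx0.455\sqrt\tau$.

**Definition 4.1 (Magic-angle state).** For $b\in\mathcal Z$ and $u$ uniform on the unit sphere of $b^\perp$, let $P^\star$ be the law of

$$
z=\sqrt{\tfrac23}\,u+\tfrac1{\sqrt3}\,b,\qquad w=\tfrac{2\sqrt2}{3}\,u-\tfrac13\,b .
$$

**Theorem 4.1 (Ground states).** *Let $\tau\to0$ and $\varepsilon=\varepsilon(\tau)\in[0,\frac12]$. Consider any encoders whose energy is $\mathcal J^*+o(1)$, and let $P_\tau$ be their encoded clean laws.*

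1. *If $\varepsilon/\tau\to\infty$, then*
$$
\mathcal J^*=-(1-\varepsilon)\log\max\{W_{\rm cone},W_{\rm gap}\}+o(1).
$$
2. *If $\limsup\varepsilon/\varepsilon_c<1$, then $\mathbb E_{P_\tau}|z-w|\to0$. If also $\varepsilon/\tau\to\infty$, then, after rotations, $P_\tau$ converges to a point mass.*
3. *If $\liminf\varepsilon/\varepsilon_c>1$, then, after rotations, $P_\tau\to P^\star$ weakly. In particular, this holds for every fixed $\varepsilon\in(0,\frac12]$.*

**Remark 4.1 (Shape of the gap).** Under $P^\star$, matched pairs have cosine similarity $1/\sqrt3$, and $\mathbb Ez-\mathbb Ew=\frac{1+\sqrt3}{3}\,b$. Images and clean captions each lose exactly one dimension. They lie in parallel hyperplanes, both orthogonal to the gap vector. Yet the nearest clean caption to each image is its own. None of these properties is assumed of the encoders.

**Remark 4.2 (The competing phase).** For $\tau\ll\varepsilon<\varepsilon_c$, the minimum is reached up to $o(1)$ by aligned encoders in a cone of width $\sqrt{\tau/\varepsilon}$ around $b$. Their profile is a Gaussian with a possibly empty central hole, and $\Omega_n$ optimizes the size of the hole. The barrier value $B(b)$ must be near $1$ for the cone and near $1/\sqrt3$ for the gap. The two phases therefore cannot be mixed, which makes the transition discontinuous.

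> **Takeaway 2 (Size of the gap).** A vanishing fraction of uninformative captions forces a macroscopic gap at the global optimum. Raising that fraction further leaves the limiting geometry of the clean pairs unchanged.

## 5 Related Work

**Population geometry of contrastive learning.** Wang and Isola (2020) introduced the alignment–uniformity description of large-batch InfoNCE. The potentials and barriers studied here, and the proposal that conditional heterogeneity sustains a gap, are due to Cai et al. (2026). Yi et al. (2025) find aligned uniform optima when the encoded pairs are unconstrained. They obtain a gap when the modalities are assumed to lie in distinct hyperplanes. We derive the hyperplanes, their positions and the distributions on them from the objective.

**Data as a cause of the gap.** The closest idea is that of Schrodi et al. (2024). They attribute the gap to information imbalance and give a small finite example whose global optimum has a gap. Liang et al. (2022) observe in simulations that mismatched pairs favor a gap at low temperature. Mager et al. (2026) report a steep onset of separation as the temperature falls, and explain it by irreducible ranking errors. These works do not determine the population minimizer, the size of its gap or a threshold. We know of no earlier result that does so for heterogeneous data.

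**Dynamics and other losses.** Zhang et al. (2024) and Chowers et al. (2026) explain an orthogonal gap through initialization and gradient descent. Yaras et al. (2024) study how a learned temperature slows its closure. Bangachev et al. (2025) prove near-separation by a hyperplane for a class of zero-loss configurations of the sigmoid loss. The gap in Theorem 4.1 is present in every minimizer, so better optimization cannot remove it.

**Monotone sets and entropic transport.** Parametrizing a monotone set by its midpoints goes back to Minty (1962). McCann et al. (2012) used it for the rectifiability of transport plans, and Carlier et al. (2023) for rates in entropic transport. The area element defined by $\langle dz,dw\rangle$ is a pseudo-Riemannian volume of the kind studied by Kim et al. (2010). Selection by a bounded term that follows a logarithmic one also occurs in the entropic Monge problem (Aryan and Ghosal, 2025; Nutz and Zhong, 2026). In those problems the marginals are prescribed. Here the marginals and their dimension are unknowns.

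## 6 Conclusion

When potentials and barriers move together, low-temperature symmetric InfoNCE becomes a contact problem. With uninformative captions this problem can be solved: it has an aligned phase, a magic-angle phase, and a sharp boundary between them. Appendix C describes the scope of the result.

---

## Appendix A. Lemmas

Throughout, $\tau$ is small and

$$
L=\log(1/\tau),\qquad \eta=\tau^{7/8},\qquad s_0=\tau^{3/8},\qquad\text{so that }\ \eta/s_0=\sqrt\tau .
$$

Constants $C$ may change from line to line and depend only on $n$ unless stated otherwise. A pair $\xi=(z,w)$ has midpoint $m=(z+w)/2$ and angle $\theta\in[0,\pi]$. The orthogonal projection onto $\operatorname{span}(z,w)$ is $\Pi_\xi$. For two pairs $\xi,\xi'$ we write $\Delta z=z'-z$, and likewise for other quantities. Differential entropy is $H$, and $\mathsf N$ is an independent standard Gaussian vector.

### A.1 Low Energy Implies Contact

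Call $S\subset\mathcal Z^2$ an *$\alpha$-contact set* if all $\xi,\xi'\in S$ satisfy

$$
\langle z,w'\rangle\le\langle z,w\rangle+\alpha,\qquad \langle z',w\rangle\le\langle z,w\rangle+\alpha .
$$

**Lemma A.1 (Contact sets carry the mass).** *Suppose $\mathcal J(P)\le2$. With probability at least $1-C\tau$,*

$$
\langle v,w\rangle\le A(v)+C\tau L\quad\text{and}\quad\langle z,v\rangle\le B(v)+C\tau L\qquad\text{for all }v\in\mathcal Z. \tag{2}
$$

*Moreover,*

$$
\mathbb E|A(z)-\langle z,w\rangle|+\mathbb E|B(w)-\langle z,w\rangle|\le C\tau L, \tag{3}
$$

*and there is a Borel $\eta$-contact set $G$, on which (2) holds, with $P(G^c)\le C\tau^{1/8}L$.*

*Proof.* Partition $\mathcal Z$ into at most $C\tau^{-n}$ cells of diameter at most $\tau$. With probability at least $1-C\tau$, both $z$ and $w$ lie in cells of mass at least $\tau^{n+1}$ under their own marginals. Keeping only those cells in the definitions of $A$ and $B$ gives (2).

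By (2), the negative parts of $A(z)-\langle z,w\rangle$ and $B(w)-\langle z,w\rangle$ have means at most $C\tau L$. The sum of these two variables has mean $2\tau\mathcal J(P)\le4\tau$. This gives (3).

Let $G$ be the set where (2) holds and both variables are at most $\eta/2$. Markov's inequality bounds $P(G^c)$. For $\xi,\xi'\in G$ we have $\langle z,w'\rangle\le A(z)+C\tau L\le\langle z,w\rangle+\eta$. The other inequality is symmetric. ∎

**Lemma A.2 (Contact sets are thin).** *Let $S$ be an $\alpha$-contact set. For $\xi,\xi'\in S$,*

$$
\langle\Delta z,\Delta w\rangle\ge-2\alpha,\qquad|\Delta\xi|^2\le4|\Delta m|^2+4\alpha, \tag{4}
$$

*and, if the angle of $\xi$ has $\sin\theta>0$,*

$$
|\Pi_\xi\Delta z|+|\Pi_\xi\Delta w|\le C\,\frac{|\Delta\xi|^2+\alpha}{\sin\theta}. \tag{5}
$$

*Suppose also that $\sin\theta\ge s>0$ on $S$ and that the midpoints lie in a ball of radius $2s$. For every positive $\rho\in[\alpha/s,s]$, the midpoints can be covered by $C(s/\rho)^k$ balls of radius $\rho$.*

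*Proof.* The contact inequalities give $\langle z,\Delta w\rangle\le\alpha$ and $\langle z',\Delta w\rangle\ge-\alpha$. Subtracting gives the first part of (4). The second follows from $|\Delta\xi|^2=4|\Delta m|^2-2\langle\Delta z,\Delta w\rangle$.

The same two inequalities give $|\langle z,\Delta w\rangle|\le\alpha+|\Delta\xi|^2/2$, and symmetrically for $\langle w,\Delta z\rangle$. Also $\langle z,\Delta z\rangle=-|\Delta z|^2/2$ and $\langle w,\Delta w\rangle=-|\Delta w|^2/2$. The vectors $z\pm w$ are orthogonal and have length at least $\sin\theta$. This proves (5).

For the covering, fix a small constant $a>0$. Split $S$ into boundedly many groups. In each, the midpoints have diameter at most $as$, and every $\Pi_\xi$ is within $1/4$, in operator norm, of one rank-two projection $\Pi$. Within a group, (4) and (5) give

$$
|\Pi\Delta m|\le\tfrac14|\Delta m|+C(|\Delta m|^2+\alpha)/s\le\tfrac12|\Delta m|+C\rho .
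$$

Hence $|\Delta m|\le2|(I-\Pi)\Delta m|+C\rho$. Since $I-\Pi$ has rank $k$, the claim follows. ∎

### A.2 Lower Bounds on the Energy

Tile $\mathbb R^{n+1}$ by cubes $Q$ of side $\sqrt\tau$. For $S\subset\mathcal Z^2$ and a bounded measurable $V\ge0$, define the weighted count

$$
\mathcal N_V(S)=\sum_Q\sup\{e^{-V(\xi)}:\xi\in S,\ m\in Q\},\qquad\sup\emptyset=0 .
$$

It is subadditive in $S$.

**Lemma A.3 (Splitting, counting and smoothing).**

1. *If $P=\sum_jp_jP_j$ is a finite mixture, then $\mathcal J(P)\ge\sum_jp_j(\mathcal J(P_j)+\log p_j)$.*
2. *If $P$ is carried by $S$, then $\mathcal J(P)+\mathbb E_PV\ge-\log\mathcal N_V(S)-C$.*
3. *Suppose $P$ is carried by $S$, and a bounded measurable $\Phi:S\to\mathbb R^l$ satisfies $\langle\Delta z,\Delta w\rangle\le|\Delta\Phi|^2+2a\tau$ on $S$. Then*
$$
\mathcal J(P)\ge\tfrac l2\log(2\pi\tau)-H\big(\Phi(\xi)+\sqrt{\tau/2}\,\mathsf N\big)-a .
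$$

*Proof.* (1) Each of $e^{A/\tau}$ and $e^{B/\tau}$ is at least $p_j$ times its counterpart for $P_j$.

(2) Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality,

$$
\mathcal J(P)\ge-\frac{\mathbb E\langle\Delta z,\Delta w\rangle}{2\tau}\ge-\frac{\mathbb E|\Delta m|^2}{2\tau}.
$$

This is at least $-C$ if all midpoints lie in one cube. Split $P$ by cubes, then apply (1) and the log-sum inequality.

(3) Put $\omega(\xi)=e^{\langle z,w\rangle/2\tau}$. By Cauchy–Schwarz,

$$
e^{(A(z)+B(w))/2\tau}\ge\mathbb E'e^{(\langle z,w'\rangle+\langle z',w\rangle)/2\tau}=\omega(\xi)\,\mathbb E'\big[\omega(\xi')e^{-\langle\Delta z,\Delta w\rangle/2\tau}\big].
$$

Therefore

$$
\mathcal J(P)\ge\mathbb E\log\mathbb E'\big[\omega(\xi')e^{-|\Delta\Phi|^2/2\tau}\big]-\mathbb E\log\omega-a .
$$

Let $T=\Phi(\xi)+\sqrt{\tau/2}\,\mathsf N$ have density $p$, and let $\bar\omega(T)=\mathbb E[\omega\mid T]$. Two Gaussians of variance $\tau/2$ convolve to one of variance $\tau$. So the inner expectation equals $(2\pi\tau)^{l/2}\,\mathbb E[p(T)\bar\omega(T)\mid\xi]$. By Jensen's inequality, the mean of its logarithm is at least $\frac l2\log(2\pi\tau)-H(T)+\mathbb E\log\bar\omega(T)$. A second application gives $\mathbb E\log\bar\omega(T)\ge\mathbb E\log\omega$. ∎

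**Lemma A.4 (Entropy near a compact set).** *Let $K\subset\mathbb R^l$ be compact and $\psi:\mathbb R^l\to\mathbb R$ continuous. If the random vectors $X_\tau$ lie within a deterministic distance $o(1)$ of $K$, and $\sigma_\tau\to0^+$, then*

$$
\limsup\big[H(X_\tau+\sigma_\tau\mathsf N)-\mathbb E\psi(X_\tau)\big]\le\log\int_Ke^{-\psi}.
$$

*Proof.* Put $T=X_\tau+\sigma_\tau\mathsf N$, and let $K^a$ be the closed $a$-neighborhood of $K$. Let $\varphi$ be the mixture, with weights $1-a$ and $a$, of the density proportional to $e^{-\psi}\mathbf 1_{K^a}$ and the standard Gaussian density. Then $H(T)\le-\mathbb E\log\varphi(T)$. Since $\mathbb E[(1+|T|^2)\mathbf 1_{T\notin K^a}]\to0$, the limit superior is at most $\log\int_{K^a}e^{-\psi}-\log(1-a)$. Let $a\to0$. ∎

**Lemma A.5 (Sharp local bound).** *Fix $s>0$ and $\lambda\ge1$, and let $\rho>0$ be small in terms of $n,s,\lambda$. Let $K\subset\mathcal Z^2$ be compact, of diameter at most $\rho$, and contain a pair $\xi_0$ with $\sin\theta\ge s$. Let $M$ be a symmetric operator on $E=\{z_0,w_0\}^\perp$ with eigenvalues in $[1/\lambda,\lambda]$. With subscript $E$ denoting projection, put*

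$$
\Phi(\xi)=\tfrac12(Mz_E+M^{-1}w_E).
$$

*If $P_\tau$ is carried by an $\eta$-contact set within distance $o(1)$ of $K$, then*

$$
\liminf\big[\mathcal J(P_\tau)-\tfrac k2\log(2\pi\tau)\big]\ge-\log\operatorname{vol}_k\Phi(K)-C_{s,\lambda}\,\rho^2 .
$$

*Proof.* Constants here may depend on $s$ and $\lambda$. On the contact set, $\|\Pi_\xi-\Pi_{\xi_0}\|\le C\rho$ and $|\Delta\xi|\le2\rho$. So (5) gives

$$
|\Pi_{\xi_0}\Delta z|+|\Pi_{\xi_0}\Delta w|\le C(\rho|\Delta\xi|+\eta).
$$

Put $\Psi=\frac12(Mz_E-M^{-1}w_E)$. Then $\langle\Delta z_E,\Delta w_E\rangle=|\Delta\Phi|^2-|\Delta\Psi|^2$. For small $\rho$, the last display also yields $|\Delta\xi|^2\le C(|\Delta\Phi|^2+|\Delta\Psi|^2+\eta^2)$. Consequently,

$$
\langle\Delta z,\Delta w\rangle\le(1+C\rho^2)|\Delta\Phi|^2-(1-C\rho^2)|\Delta\Psi|^2+C\eta^2 .
$$

Drop the middle term and note that $\eta^2=o(\tau)$. Apply Lemma A.3(3) to $(1+C\rho^2)^{1/2}\Phi$, and then Lemma A.4 with $\psi=0$. ∎

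### A.3 Energy at a Fixed Contact Angle

Let $\sigma_c$ be the uniform law on the latitude sphere $\{z:\langle z,b\rangle=c\}$.

**Lemma A.6 (Selection at a fixed angle).** *Fix $b\in\mathcal Z$ and $|c|<1$. Let $P_\tau$ be carried by $\eta$-contact sets on which $\langle z,w\rangle\to c$ and $\langle z,b\rangle\to c$ uniformly. Suppose $P_\tau\to P$ weakly, let $q$ be the first marginal of $P$, and put*

$$
\ell=\liminf\big[\mathcal J(P_\tau)-\tfrac k2\log(2\pi\tau)\big].
$$

*Then $\ell=+\infty$ unless $c>0$ and $w=2cz-b$ holds $P$-almost surely. In that case,*

$$
\ell\ge D_{\rm KL}(q\,\|\,\sigma_c)-\log\Big(|\mathbb S^k|\,\big(2c(1-c^2)\big)^{k/2}\Big). \tag{6}
$$

> **Proof intuition.** A direction helps to distinguish pairs only if both $z$ and $w$ move along it. Away from the relation $w=2cz-b$, one of them is pinned in some direction. A suitable $M$ in Lemma A.5 then makes the available volume arbitrarily small.

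*Proof.* Constants here may depend on $c$.

**Step 1: Localization.** The support $\Sigma$ of $P$ is a $0$-contact set on which $\langle z,w\rangle=\langle z,b\rangle=c$. By Lemma A.2, any Borel subset of $\Sigma$ splits into at most $C\rho^{-k}$ Borel pieces of diameter at most $\rho$. By Lemmas A.2 and A.3(2), any law carried by one of the given $\eta$-contact sets satisfies $\mathcal J-\frac k2\log(2\pi\tau)\ge-C$.

Take finitely many disjoint such pieces $S_j$, with masses $p_j$ and total mass $p$. For each, choose a base point and an operator as in Lemma A.5, giving a map $\Phi_j$.

By Skorokhod's theorem, realize $\xi_\tau\sim P_\tau$ and $\xi\sim P$ with $\xi_\tau\to\xi$ almost surely. Choose $a_\tau\to0$ with $\mathbb P(|\xi_\tau-\xi|>a_\tau)\to0$. Split $P_\tau$ according to the events $\{\xi\in S_j,\ |\xi_\tau-\xi|\le a_\tau\}$ and the complement of their union. Lemmas A.3(1) and A.5 give

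$$
\ell\ge\sum_jp_j\log\frac{p_j}{\operatorname{vol}_k\Phi_j(\overline{S_j})}-C_\lambda\rho^2+(1-p)\big(\log(1-p)-C\big). \tag{7}
$$

**Step 2: Degenerate pieces.** Suppose $S\subset\Sigma$ has positive mass and that, for every $\lambda\ge1$ and all small $\rho$, it has a partition with

$$
\sum_j\operatorname{vol}_k\Phi_j(\overline{S_j})\le C_S(\lambda^{-1}+\lambda\rho). \tag{8}
$$

Apply the log-sum inequality in (7), and let $\rho\to0$ and then $\lambda\to\infty$. This gives $\ell=+\infty$. Two kinds of sets satisfy (8).

*(a) Sets on which $w$ is constant.* Take $M=I/\lambda$. Each image has diameter at most $\rho/\lambda$.

*(b) The set where $|(I-\Pi_\xi)b|\ge a$, for fixed $a>0$.* On a piece with base point $\xi_0$, let $e\in E$ be the unit vector along $(I-\Pi_{\xi_0})b$. Since $\langle z-z_0,b\rangle=0$, (5) gives

$$
a\,|\langle z-z_0,e\rangle|\le|\Pi_{\xi_0}(z-z_0)|\le C\rho^2 .
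$$

Let $M$ multiply $e$ by $\lambda$ and fix its orthogonal complement in $E$. The image lies in a box with one side $C(\lambda\rho^2/a+\rho/\lambda)$ and $k-1$ sides $C\rho$. Summing over the pieces gives (8).

Now assume $\ell<\infty$. By (b), $b\in\operatorname{span}(z,w)$ almost surely. As $z\ne\pm b$, the vector $w$ lies in the plane of $z$ and $b$. The only unit vectors in that plane with $\langle z,w\rangle=c$ are $b$ and $2cz-b$. By (a), the first has probability zero. On $\Sigma\cap\{w=2cz-b\}$, (4) gives $0\le\langle\Delta z,\Delta w\rangle=2c|\Delta z|^2$. If $c\le0$, this makes $w$ constant, which (a) excludes. Hence $c>0$.

**Step 3: The regular piece.** Partition the latitude sphere into small cells $Z_j$ with $\sigma_c$-null boundaries. Let $S_j=\{\xi\in\Sigma:z\in Z_j,\ w=2cz-b\}$, so that $p=1$. With $M=\sqrt{2c}\,I$, we have $\Phi_j=\sqrt{2c}\,z_E+\text{const}$ on $\overline{S_j}$. Projection does not increase area, so

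$$
\operatorname{vol}_k\Phi_j(\overline{S_j})\le(2c)^{k/2}(1-c^2)^{k/2}\,|\mathbb S^k|\,\sigma_c(Z_j).
$$

Insert this in (7). The sum $\sum_jp_j\log(p_j/\sigma_c(Z_j))$ is the divergence from $\sigma_c$ of the cellwise average of $q$. That average tends weakly to $q$ as $\rho\to0$. Lower semicontinuity of the divergence gives (6). ∎

## Appendix B. Proofs of the Formal Statements

### B.1 Proof of Proposition 3.1

Let $\varrho<1$ be the maximal correlation. Since $A$ and $B$ take values in $[-1,1]$, (3) gives

$$
(1-\varrho)\big(\operatorname{Var}A(z)+\operatorname{Var}B(w)\big)\le\mathbb E\big(A(z)-B(w)\big)^2\le C\tau L .
$$

Together with (3) and $\mathbb E_{P_\tau}\langle z,w\rangle\to c$, this proves part 1 for the first three variables. Conditional expectation gives it for the potentials.

By Lemma A.1, the support of $P$ is a $0$-contact set, and $\langle z,w\rangle=c$ on it. Thus the largest inner product between the two marginal supports is $c$. If $c=1$, the same correlation bound applied to each coordinate gives $(1-\varrho)\,\mathbb E|z-\mathbb Ez|^2\le\mathbb E|z-w|^2\to0$. This proves part 2.

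Finally, (2) shows that $\mathbb EB(z)\to1$ and $\mathbb EA(w)\to1$, which gives part 3. ∎

### B.2 Proof of Proposition 4.1

Replacing captions leaves the image marginal, and hence $B$, unchanged. With $b\sim\nu$ independent of $\xi\sim P$, the energy is

$$
\begin{aligned}
&-\frac{1-\varepsilon}{\tau}\,\mathbb E\langle z,w\rangle-\frac\varepsilon\tau\,\mathbb E\langle z,b\rangle+\frac{(1-\varepsilon)\,\mathbb EB(w)+\varepsilon\,\mathbb EB(b)}{2\tau}\\
&\qquad+\frac12\,\mathbb E\log\Big((1-\varepsilon)e^{A(z)/\tau}+\varepsilon\!\int e^{\langle z,b'\rangle/\tau}\nu(db')\Big).
\end{aligned}
$$

Jensen's inequality in the last term gives the claim for general $\nu$. For $\nu=\delta_b$, the logarithm equals

$$
\frac{(1-\varepsilon)A(z)+\varepsilon\langle z,b\rangle}{\tau}+h\Big(\frac{A(z)-\langle z,b\rangle}\tau\Big),
$$

which gives the decomposition. Jensen's inequality also shows that $h\ge0$ and $B(b)\ge\mathbb E\langle z,b\rangle$.

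For $t\ge0$ we have $\varepsilon t+\log(1-\varepsilon)\le h(t)\le\varepsilon t$ and $h(-t)\le t$. Also,

$$
h(-t)+\varepsilon t=\log(1-\varepsilon+\varepsilon e^t)\ge\log\big((1-2\varepsilon)+2\varepsilon\cdot\tfrac12e^t\big)\ge2\varepsilon(t-\log2).
$$

Since $\varepsilon\le\frac12$, these inequalities give (1). ∎

### B.3 Proof of Theorem 4.1

> **Proof intuition.** Two constructions give the upper bound. For the lower bound, we sort the pairs of an arbitrary near-minimizer into a cone class, a gap class and a remainder. A count over all intermediate angles shows that the remainder is negligible. The two main classes exclude each other, and each has a sharp bound.

By Proposition 4.1 and a rotation, we may fix $b$ and assume $\mathcal J_\varepsilon(P_\tau,b)\le\mathcal J^*+o(1)$. We pass to subsequences freely. In Steps 1–7 we assume $\varepsilon/\tau\to\infty$ and write $W=\max\{W_{\rm cone},W_{\rm gap}\}$. Step 8 treats $\varepsilon=O(\tau)$.

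**Part I. Upper bounds.**

**Step 1: Two parallel spheres.** Let $\cos\theta_*=1/\sqrt3$, and let $u$ be as in Definition 4.1. Take

$$
z=\sin\theta_*\,u+\cos\theta_*\,b,\qquad w=\sin\phi\,u+\cos\phi\,b,
$$

with $\phi$ near $2\theta_*$. By symmetry, $A(z)=B(w)=\cos(\phi-\theta_*)+\tau\mathcal J(P)$. Laplace's method gives, uniformly for such $\phi$,

$$
\mathcal J(P)=\log\mathbb E\,e^{\sin\theta_*\sin\phi\,(u_1-1)/\tau}=\frac k2\log\frac{2\pi\tau}{\sin\theta_*\sin\phi}-\log|\mathbb S^k|+o(1).
$$

By the intermediate value theorem, some $\phi=2\theta_*+o(1)$ makes $A(z)=\cos\theta_*=\langle z,b\rangle$. Then $\mathcal R=0$. As $\sin\theta_*\sin2\theta_*=4/(3\sqrt3)$, we obtain

$$
\mathcal J^*\le-(1-\varepsilon)\log W_{\rm gap}+o(1).
$$

**Step 2: One narrow cone.** This bound is needed only for $\varepsilon\le\varepsilon_c=O(\sqrt\tau)$. Fix $0\le x<x'$; constants in this step may depend on them. Let $\zeta\in b^\perp$ have density $\varphi\propto e^{-|\zeta|^2/2}$ on $\{x\le|\zeta|^2\le x'\}$. Take

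$$
z=w=\sqrt{\tau/\varepsilon}\;\zeta+\sqrt{1-\tau|\zeta|^2/\varepsilon}\;b .
$$

Let $\gamma_\varepsilon$ be the Gaussian density of variance $\varepsilon$ on $b^\perp$. Since $|\Delta z|^2\ge\tau|\Delta\zeta|^2/\varepsilon$, Gibbs' inequality gives

$$
\mathcal J(P)\le\tfrac n2\log(2\pi\varepsilon)+\mathbb E\log(\varphi*\gamma_\varepsilon)(\zeta)\le\tfrac n2\log(2\pi\varepsilon)-H(\zeta).
$$

A ball of radius $\sqrt\tau$ about any point of the support has mass at least $\tau^{n/2}/C$. Hence $1-C\tau L\le A(z)\le1$. The argument $t$ of $h$ therefore satisfies

$$
\varepsilon t_+\le\tfrac12|\zeta|^2+o(1),\qquad t_-\le CL\,\mathbf 1\{|\zeta|^2\le C\varepsilon L\},
$$

and the last bound has mean $o(1)$. Also, $B(b)$ is at most the largest value of $\langle z,b\rangle$. By (1),

$$
\mathcal R\le\tfrac14\mathbb E|\zeta|^2+\tfrac14\mathbb E(|\zeta|^2-x)+o(1).
$$

Adding the bounds and using $\varepsilon L\to0$ gives

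$$
\mathcal J^*\le\tfrac n2\log\varepsilon-\log\big(e^{x/4}\,\mathbb P(x\le\chi_n^2\le x')\big)+o(1).
$$

Optimizing over $x,x'$ and combining with Step 1, we get

$$
\mathcal J^*\le-(1-\varepsilon)\log W+o(1). \tag{9}
$$

**Part II. Lower bound and convergence.**

**Step 3: Reduction to a potential.** Write $P=P_\tau$. Since $\mathcal J^*\le0$ and $\mathcal R\ge0$, we have $\mathcal J(P)\le2$, so Lemma A.1 applies. Put

$$
\varepsilon'=\min\{\varepsilon,\tau^{3/8}\},\qquad\Lambda=\varepsilon'/\tau,\qquad c_\tau=B(b),
$$

$$
V(\xi)=\tfrac\Lambda2\big(|\langle z,w\rangle-\langle z,b\rangle|+|c_\tau-\langle z,b\rangle|\big).
$$

Then $\Lambda\to\infty$, while $\Lambda s_0^2\to0$ and $\Lambda\tau L\to0$. For any law $P'$, define $\mathcal G(P')=\mathcal J(P')+\mathbb E_{P'}V$, always with this same $V$.

By (1)–(3), $\mathcal R\ge(\varepsilon/\varepsilon')\,\mathbb E_PV-C\varepsilon L$. Since $\mathcal R\ge0$, we also have $\mathcal R/(1-\varepsilon)\ge(\varepsilon'/\varepsilon)\mathcal R$. Thus

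$$
\frac{\mathcal J_\varepsilon(P,b)}{1-\varepsilon}\ge\mathcal G(P)-o(1). \tag{10}
$$

Put $W_1=\Omega_n(\varepsilon')^{-n/2}$ and $W_2=W_{\rm gap}$. If $\varepsilon'\ne\varepsilon$, then $W_{\rm cone}\le W_1=o(W_2)$, because $3n/16<k/2$. So $W=\max\{W_1,W_2\}$ for small $\tau$.

Fix a small $\delta>0$. Call a pair *aligned* if $\theta\le\pi/2$ and $\sin\theta\le s_0$. With $G$ from Lemma A.1, define four classes:

- $S_0=G^c$;
- $S_1$: the aligned pairs in $G$ with $\Lambda|z-b|^2\le\delta^{-2}$;
- $S_2$: the pairs in $G$ with $\sin\theta\ge\delta$ and $V\le\sqrt\Lambda$;
- $S_3$: the rest of $G$.

Let $p_j=P(S_j)$, and let $P_j$ be the corresponding conditional law. Terms with $p_j=0$ are omitted below.

**Step 4: The remainder is small.** We claim that, for $\tau$ small in terms of $\delta$,

$$
\mathcal N_V(S_3)\le C\delta W. \tag{11}
$$

Suppose $\theta\le\pi/2$ and $\sin\theta\le2s$, so that $|z-w|\le3s$. The identity $\langle z,w\rangle-\langle z,b\rangle=\frac12(|z-b|^2-|z-w|^2)$ gives $V\ge\Lambda(|m-b|^2/8-3s^2)$. Hence

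$$
V\ge\Lambda|m-b|^2/16\qquad\text{whenever }|m-b|\ge7s. \tag{12}
$$

We divide $S_3$ into four parts.

*(a) Aligned pairs.* Their midpoints lie within $s_0^2=o(\sqrt\tau)$ of $\mathcal Z$. Those within distance $R\ge\sqrt\tau$ of $b$ therefore meet at most $C(R/\sqrt\tau)^n$ cubes. Outside $S_1$ we have $|m-b|\ge1/(2\delta\sqrt\Lambda)\ge7s_0$. Using (12) on shells of width $\Lambda^{-1/2}$ bounds the contribution by

$$
C(\varepsilon')^{-n/2}\sum_{j\ge1/(2\delta)-1}(j+1)^ne^{-j^2/16}\le C\delta W .
$$

*(b) Pairs with $\theta\le\pi/2$ and $s_0<\sin\theta<\delta$.* Consider those with $s\le\sin\theta\le2s$, where $s=2^js_0<\delta$. Their midpoints lie within $2s$ of $\mathcal Z$. Those within distance $R\ge s$ of $b$ are covered by $C(R/s)^n$ balls of radius $s$. By Lemma A.2, they meet at most $C(R/s)^n(s/\sqrt\tau)^k$ cubes. Using (12) on shells of width $\max\{s,\Lambda^{-1/2}\}$ gives a contribution of at most

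$$
C\Big(\frac s{\sqrt\tau}\Big)^k\big(1+(\Lambda s^2)^{-n/2}\big)=Cs^k\tau^{-k/2}+C\,\frac{\sqrt\tau}{s}\,(\varepsilon')^{-n/2}.
$$

The sum over $s$ is at most $C(\delta^k+\tau^{1/8})W$.

*(c) Pairs with $\theta>\pi/2$ and $\sin\theta<\delta$.* Here $|m|\le\sin\theta$. By Lemma A.2, each dyadic range $s\le\sin\theta\le2s$ with $s\ge s_0$ meets at most $C(s/\sqrt\tau)^k$ cubes. The range $\sin\theta\le s_0$ meets at most $C\tau^{-(n+1)/8}$ cubes, which is $o(\tau^{-k/2})$ because $n\ge2$. The total is at most $(C\delta^k+o(1))W$.

*(d) Pairs with $\sin\theta\ge\delta$.* These meet at most $C_\delta\tau^{-k/2}$ cubes by Lemma A.2, and outside $S_2$ they have $V>\sqrt\Lambda$. Their contribution is $o(W)$.

This proves (11).

**Step 5: The cone class.** Suppose $p_1>0$, and put $x_\tau=2\Lambda(1-c_\tau)\ge0$. By (2) with $v=b$, every pair in $S_1$ satisfies

$$
x_\tau\le\Lambda|z-b|^2+o(1)\le\delta^{-2}+o(1).
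$$

In particular $c_\tau\to1$, and we may assume $x_\tau\to x$.

Let $\Phi$ be the projection of $m$ onto $b^\perp$, and let $\zeta=\sqrt\Lambda\,\Phi$. Because $\Lambda s_0^2\to0$, uniformly on $S_1$ we have

$$
|\zeta|^2=\Lambda|z-b|^2+o(1),\qquad V=\tfrac12|\zeta|^2-\tfrac x4+o(1).
$$

Also $\langle m,b\rangle=\sqrt{1-|\Phi|^2}+O(s_0^2)$, with $\Phi\to0$ and $s_0^4=o(\tau)$. Therefore

$$
\langle\Delta z,\Delta w\rangle\le|\Delta m|^2\le(1+o(1))|\Delta\Phi|^2+o(\tau).
$$

Apply Lemma A.3(3) with $l=n$ and rescale by $\sqrt\Lambda$. Then apply Lemma A.4 with $K=\{x\le|\zeta|^2\le\delta^{-2}\}$ and $\psi(\zeta)=|\zeta|^2/2-x/4$. The result is

$$
\mathcal G(P_1)\ge\tfrac n2\log(2\pi\varepsilon')-\log\int_{|\zeta|^2\ge x}e^{x/4-|\zeta|^2/2}\,d\zeta-o(1)\ge-\log W_1-o(1). \tag{13}
$$

**Step 6: The gap class.** Suppose $p_2>0$. On $S_2$, both $\langle z,w\rangle$ and $\langle z,b\rangle$ are within $2/\sqrt\Lambda$ of $c_\tau$. Hence $|c_\tau|\le\sqrt{1-\delta^2}+o(1)$. Comparing with Step 5, we see that $p_1$ and $p_2$ cannot both be positive for small $\tau$.

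Lemma A.6 applies to $P_2$ along any subsequence on which $P_2$ and $c_\tau$ converge. On $(0,1)$, the function $2c(1-c^2)$ has its unique maximum $4/(3\sqrt3)$ at $c=1/\sqrt3$. Thus

$$
\mathcal G(P_2)\ge\mathcal J(P_2)\ge-\log W_2-o(1). \tag{14}
$$

**Step 7: Conclusion when $\varepsilon/\tau\to\infty$.** Choose $i\in\{1,2\}$ so that $p_{3-i}=0$. By Lemma A.3(2), $\mathcal G(P_0)\ge-CL$. Since $p_0\le C\tau^{1/8}L$, class $0$ contributes at least $-o(1)$ below. By (11) and Lemma A.3(2), $\mathcal G(P_3)+\log W\ge-2\log\delta_1$, where $\delta_1=C\sqrt\delta$. Take $\delta$ small enough that $\delta_1\le1/e$.

The log-sum inequality gives $p_i\log p_i+p_3\log(p_3/\delta_1)\ge-\delta_1-o(1)$. Lemma A.3(1) now yields

$$
\mathcal G(P)+\log W\ge p_i\big(\mathcal G(P_i)+\log W\big)+p_3\log(1/\delta_1)-\delta_1-o(1). \tag{15}
$$

By (13) and (14), the right side is at least $-\delta_1-o(1)$. Since $\delta$ is arbitrary, (9) and (10) prove part 1.

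They also show that the left side of (15) is at most $o(1)$. Hence

$$
\limsup p_3\le\delta_1,\qquad\limsup\big(\mathcal G(P_i)+\log W\big)\le2\delta_1. \tag{16}
$$

Suppose $\limsup\varepsilon/\varepsilon_c<1$. Then $\liminf W/W_2>1$. For small $\delta$, (14) and (16) force $i=1$ eventually. The set $S_1$ shrinks to $(b,b)$ and has mass at least $1-\delta_1-o(1)$. Letting $\delta\to0$ shows that $P_\tau$ converges to the point mass at $(b,b)$.

Suppose instead $\liminf\varepsilon/\varepsilon_c>1$. Then $W=W_2$ eventually and $\liminf W/W_1>1$. For small $\delta$, (13) and (16) force $i=2$ eventually. Take any subsequence with $P_\tau\to P_\infty$ and $c_\tau\to c$. Neither limit depends on $\delta$.

For each small $\delta$, take a further subsequence on which $P_2\to P^\delta$. The total variation distance between $P^\delta$ and $P_\infty$ is at most $\delta_1$. By (16) and Lemma A.6, we have $0<c<1$, and $w=2cz-b$ holds $P^\delta$-almost surely. Moreover, the first marginal $q^\delta$ satisfies

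$$
D_{\rm KL}(q^\delta\,\|\,\sigma_c)+\frac k2\log\frac{4/(3\sqrt3)}{2c(1-c^2)}\le2\delta_1 .
$$

Both terms are nonnegative. Let $\delta\to0$ and use Pinsker's inequality. We find that $c=1/\sqrt3$ and that, under $P_\infty$, $z\sim\sigma_c$ and $w=2cz-b$. This law is $P^\star$, which proves part 3.

**Step 8: The range $\varepsilon=O(\tau)$.** Take $z=w$ uniform on $\mathcal Z$. Then $\mathcal J=-\frac n2L+O(1)$ and $1-C\tau L\le A\le1$. The argument of $h$ is at most $2/\tau$, and its negative part is at most $CL\,\mathbf 1\{|z-b|^2\le C\tau L\}$. So (1) gives $\mathcal R=O(1)$. Every near-minimizer therefore has $\mathcal J(P_\tau)\le-\frac n2L+O(1)$.

Now use the cube counts of Step 4 with $V=0$, $R=2$ and a fixed $\delta$. The aligned pairs meet $O(\tau^{-n/2})$ cubes. The other pairs of $G$ meet $O(\tau^{-k/2}/s_0)=O(\tau^{1/8-n/2})$ cubes. If the latter have mass $p$, Lemma A.3(1)–(2) gives

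$$
\mathcal J(P_\tau)\ge-\tfrac n2L+\tfrac p8L-O(1).
$$

Thus $p\to0$, and $\mathbb E|z-w|\to0$. This completes part 2. ∎

## Appendix C. Discussion

**Order of limits.** As in Cai et al., the number of negatives tends to infinity first, and the temperature then tends to zero on a fixed sphere. Our estimates are not uniform in $n$. Deployed CLIP models have dimension larger than $1/\tau$, so we do not offer $0.911$ as a prediction of their measured gaps.

**Other heterogeneity.** Theorem 4.1 requires that uninformative captions can be told apart from clean ones. It does not cover captions swapped between images. Proposition 3.1 still applies to such data when the maximal correlation is below one, but we have not determined the contact angle there.

**Optimization.** The results describe global minimizers and near-minimizers over unrestricted encoders. They do not say whether a particular architecture or training algorithm reaches them.
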